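# How Deep Must the Tail Be? Limits of Rejection Sampling from the Multivariate Normal Tail

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study rejection sampling of $Y\sim\mathsf N(0,\Sigma)$ in dimension $d$, conditional on $Y\ge a$. Throughout, we assume Savage's condition $\Sigma^{-1}a>0$ [13]. After rescaling the coordinates, such a problem has the form

$$\Sigma^{-1}a=\gamma\mathbf 1,\qquad \Sigma\succeq \mathrm I,\tag{1}$$

and we call $\gamma$ the *depth* of the tail. Botev and L'Ecuyer [2] propose $d$ independent exponential variables for this problem. They prove that, for fixed $\Sigma$, the acceptance rate tends to one as $\gamma\to\infty$.

In applications such as Bayesian regression, $d$ is large. One then needs to know how the depth must grow with $d$, and whether a more elaborate proposal would need less. Candidates include other marginals, mixtures, low-rank corrections, and sparse sequential proposals in the spirit of [3]. We treat them together by restricting only the number of bits that specify the proposal. Its form is arbitrary, the set-up may take unlimited time, and the acceptance test may use $\Sigma$ exactly.

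We obtain three results.

1. *Optimality of the exponential proposal.* As $d,\gamma\to\infty$, the worst-case acceptance rate of the sampler of [2] over the problems (1) is $\exp\{-(1+o(1))\,d/(2\gamma^2)\}$. No family of proposals specified by $o(d^2)$ bits has an asymptotically smaller worst-case exponent, even by a constant factor. All such families need depth of order $\sqrt d$.

2. *The price of any improvement.* Suppose that $\mathrm I\preceq\Sigma\preceq\kappa\mathrm I$, with $\kappa\ge2$ fixed, and allow $b$ bits for each of the $d(d+1)/2$ free entries of $\Sigma$. The optimal worst-case acceptance rate is then $\exp\{-\Theta(2^{-b}d/\gamma^2)\}$, uniformly in $d$, $b\ge0$ and $\gamma\ge1$.

3. *A sampler for shallower tails.* We construct a proposal, with $O(d^2)$ operations per trial, whose acceptance rate tends to one uniformly over (1) when $d\to\infty$ and $\gamma\gg d^{1/4}\sqrt{\ln d}$. Between this depth and $\sqrt d$, a quantized version attains acceptance rate $1/2$ with the optimal number of bits, up to $O(1)$ per entry.

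The efficiency theorems in [2], and those for minimax tilting in [1], keep $d$ and $\Sigma$ fixed. Minimax tilting stores a full Cholesky factor, so our first result does not cover it. We show separately that it too can need depth of order $\sqrt d$. Exponential decay has been noted for particular envelopes in other models [4], but we know of no earlier bound for normal tails that applies to proposals of arbitrary form.

The best *single* proposal for a family of targets is Shtarkov's normalized maximum likelihood density [14]; see [7] for the statement in terms of rejection sampling. Mourtada [10] determines the order of its log-normalizer for Gaussian location families, and Compton et al. [5] study covers of mixture classes by bounded density ratios. Our lower bounds concern lists of proposals for a family indexed by a matrix. They rest on the transport inequalities of Talagrand [16] and Fathi [6]. They apply to rejection of the whole vector, and do not limit Markov chain methods.

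## 2 Proposals with a Subquadratic Description

### 2.1 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $c,C$ for positive absolute constants that may change from line to line. Put $Q=\Sigma^{-1}$. Under (1), the overshoot $X=Y-a$ has density

$$f_Q(x)=\frac{e_\gamma(x)\exp(-x^\top Qx/2)}{Z(Q)},\qquad e_\gamma(x)=\gamma^de^{-\gamma\mathbf 1^\top x},\qquad x\ge0 .$$

By Jensen's inequality,

$$Z(Q)\ge\exp\Big(-\frac{\operatorname{tr}Q+\mathbf 1^\top Q\mathbf 1}{2\gamma^2}\Big)\ge e^{-d/\gamma^2}.\tag{2}$$

With the best rejection constant, a proposal density $g$ has acceptance rate

$$\alpha(g,Q)=\max\{\alpha:\ \alpha f_Q\le g\ \text{ a.e.}\}.$$

This is upper semicontinuous in $Q$, and hence measurable. Define $\mathcal Q_\kappa=\{\kappa^{-1}\mathrm I\preceq Q\preceq\mathrm I\}$ and $\mathcal Q_\infty=\{0\prec Q\preceq\mathrm I\}$.

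A proposal specified by $B$ bits belongs to a list of $N=2^B$ densities. The list may depend on $d,\gamma,\kappa$, but not on $Q$. The best worst-case exponent is therefore

$$\delta_N(\kappa)=\inf_{g_1,\dots,g_N}\ \sup_{Q\in\mathcal Q_\kappa}\ \min_{j}\ \ln\frac1{\alpha(g_j,Q)}.$$

Both lower bounds start from Shtarkov's observation. If $\alpha(g,Q)\ge w(Q)$ for all $Q$ in a set $\mathcal C$, then

$$\int\sup_{Q\in\mathcal C}w(Q)f_Q(x)\,\mathrm dx\le1.\tag{3}$$

Indeed, a supremum of continuous functions equals the supremum of a countable subfamily, so the integrand is at most $g$ almost everywhere.

### 2.2 The Exponential Proposal

Under (1), Algorithm 8.7 of [2] computes

$$x^*=\operatorname*{argmax}_{x>0}\Big\{-\gamma\mathbf 1^\top x-\tfrac12x^\top Qx+\sum_i\ln x_i\Big\}\tag{4}$$

and proposes independent exponentials with means $x_i^*$. Denote this proposal by $g^*$.

**Proposition 1 (Uniform Acceptance Bound)** *For $\gamma\ge2$ and every $Q\in\mathcal Q_\infty$,*

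$$\ln\frac1{\alpha(g^*,Q)}\le\frac d{2\gamma^2}\Big(1+\frac{18}\gamma\Big).$$

*The same bound is achieved by a list of at most $(C\gamma^2)^d$ product exponential proposals.*

*Proof* Stationarity in (4) gives $1/x^*=\gamma\mathbf 1+Qx^*$, with componentwise division. Hence $f_Q/g^*$ is proportional to $\exp\{-(x-x^*)^\top Q(x-x^*)/2\}$. Since $Q\preceq\mathrm I$,

$$\ln\frac1{\alpha(g^*,Q)}\le\sum_i\omega(x_i^*),\qquad \omega(t)=-\ln\mathbb E\,e^{-t^2(E-1)^2/2},$$

where $E$ is standard exponential. Jensen's inequality gives $\omega(t)\le t^2/2$. For $t\ge2$, the expectation is at least $e^{-1}\int_{-1}^1e^{-t^2u^2/2}\mathrm du\ge2/(et)\ge e^{-t}$. Thus $\omega(t)\le\min(t^2/2,t)$ for all $t>0$.

Put $y=\gamma x^*$ and $\varphi_i=y_i-1-\ln y_i\ge0$. Comparing the objective in (4) at $x^*$ and at $\mathbf 1/\gamma$, and then applying the Cauchy–Schwarz inequality, we get

$$\sum_i\varphi_i\le\frac d{2\gamma^2},\qquad\sum_i\sqrt{2\varphi_i}\le\frac d\gamma.\tag{5}$$

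If $y_i\le2$, then $(y_i-1)^2\le8\varphi_i$, so $y_i^2\le1+9\sqrt{\varphi_i}$. If $y_i>2$, then $y_i\le7\varphi_i$. Therefore

$$\sum_i\omega(x_i^*)\le\sum_i\Big(\frac{1+9\sqrt{\varphi_i}}{2\gamma^2}+\frac{7\varphi_i}\gamma\Big)\le\frac d{2\gamma^2}\Big(1+\frac{16}\gamma\Big).$$

Finally, round the rates down to $\gamma e^{-n_i/\gamma^3}$, where $n_i=\lceil\gamma^3\ln y_i\rceil$. The resulting density is at least $e^{-d/\gamma^3}g^*$, which changes $16$ to $18$. Since $|\ln y_i|\le\varphi_i+\sqrt{2\varphi_i}$, (5) gives $\sum_i|n_i|\le2d\gamma^2$. At most $(C\gamma^2)^d$ integer vectors satisfy this inequality. ∎

### 2.3 A Random Factor Model

We now construct the hard covariance matrices. Fix $\gamma\ge2$ and $1<\kappa<\infty$, and put $\beta=1-1/\kappa$. Let $p(t)\propto e^{-\gamma t-t^2/(2\kappa)}$ be a density on $[0,\infty)$, and let $g_0(x)=\prod_ip(x_i)$.

The hazard rate of $p$ is at least $\gamma$. Hence $p$ is the law of $\tau(E)$, where the inverse cumulative hazard $\tau$ is $(1/\gamma)$-Lipschitz. Its variance $v$ satisfies

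$$\gamma^{-2}-C\gamma^{-4}\le v\le\gamma^{-2}.\tag{6}$$

The upper bound follows from the Lipschitz property. For the lower bound, substitute $s=\gamma t$ in the moments of $p$ and use $0\le1-e^{-s^2/(2\kappa\gamma^2)}\le s^2/\gamma^2$.

**Lemma 1 (Laplace Transform)** *Let $X\sim g_0$, $U=X-\mathbb EX$, and $0\preceq M\preceq2\mathrm I$. Then*

$$0\le\ln\mathbb E\,e^{-U^\top MU/2}+\frac v2\operatorname{tr}M\le\frac{Cd}{\gamma^4}.$$

*Proof* The left inequality is Jensen's. For the right one, let $X_1'$ be an independent copy of $X_1$. The Lipschitz property gives $\mathbb E(X_1-X_1')^4\le24/\gamma^4$, so the characteristic function of $p$ satisfies

$$|\hat p(t)|^2=\mathbb E\cos t(X_1-X_1')\le1-vt^2+t^4/\gamma^4.$$

Thus $|\hat p|\le e^{-\chi}$, where $\chi(t)=\frac12(vt^2-t^4/\gamma^4)_+$. Note that $|\chi'(t)|\le v|t|$ almost everywhere.

Let $G\sim\mathsf N(0,\mathrm I)$ and $F(G)=\sum_i\chi((M^{1/2}G)_i)$. Then

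$$\mathbb E\,e^{-U^\top MU/2}=\mathbb E\,e^{\mathrm iU^\top M^{1/2}G}\le\mathbb E\,e^{-F(G)}.$$

We have $\mathbb EF\ge\frac v2\operatorname{tr}M-6d/\gamma^4$ and $|\nabla F(G)|\le2|G|/\gamma^2$. The Maurey–Pisier inequality [11] states that $\mathbb E\,e^{\mathbb EF-F}\le\mathbb E\exp(\pi^2|\nabla F|^2/8)$ for Lipschitz $F$. Here its right side is at most $(1-\pi^2/\gamma^4)^{-d/2}\le e^{Cd/\gamma^4}$. ∎

For a subspace $H$ containing $\mathbf 1$, with orthogonal projection $P_H$, define

$$\Sigma_H=\mathrm I+(\kappa-1)P_H,\qquad Q_H=\Sigma_H^{-1}=\kappa^{-1}\mathrm I+\beta P_{H^\perp}\in\mathcal Q_\kappa.$$

Up to scale, the equicorrelated example in [2] is the case $H=\operatorname{span}(\mathbf 1)$. The target density is

$$f_{Q_H}(x)=\frac{g_0(x)}{\alpha_H}\exp\Big(-\frac\beta2\operatorname{dist}(x,H)^2\Big),\tag{7}$$

where the normalizer $\alpha_H$ equals $\alpha(g_0,Q_H)$. The mean of $g_0$ lies in $H$. Lemma 1 with $M=\beta P_{H^\perp}$, together with (6), therefore gives

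$$\ln\frac1{\alpha_H}\ge\frac{\beta d-\dim H}{2\gamma^2}-\frac{Cd}{\gamma^4}.\tag{8}$$

We choose $H$ by drawing the factors from a clipped version of $g_0$ itself. Fix $0<\theta\le1/e$ and put $\lambda=\ln(1/\theta)$. For $w=(w_1,\dots,w_d)\in(\mathbb R^2)^d$, define

$$\xi(w)_i=\tau\big(\min(|w_i|^2/2,\lambda)\big).$$

The map $\xi$ is $(\sqrt{2\lambda}/\gamma)$-Lipschitz. For $k\ge1$ independent standard normal vectors $W^{(1)},\dots,W^{(k)}$ in $\mathbb R^{2d}$, set

$$H=\operatorname{span}\big(\mathbf 1,\xi(W^{(1)}),\dots,\xi(W^{(k)})\big).$$

A proposal can improve on $g_0$ only by removing mass far from $H$. If it must serve many subspaces, then almost every point is close to one of them, and little can be removed. A related contest between a fixed set and a random subspace appears in communication complexity [9].

**Proposition 2 (One Proposal Serves Few Factor Models)** *For every density $g$,*

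$$\mathbb P\big[\alpha(g,Q_H)\ge K\alpha_H\big]\le e^{-\theta kd},\qquad K=\exp(6\theta\lambda d/\gamma^2).$$

*Proof* Suppose that the probability exceeds $e^{-\theta kd}$. Let $\mathcal V$ be the closure of the union of all subspaces $H\ni\mathbf 1$ with $\alpha(g,Q_H)\ge K\alpha_H$. Put $\mathcal B=\xi^{-1}(\mathcal V)$.

First, on the event in question, every $W^{(j)}$ lies in $\mathcal B$. A standard normal $W\in\mathbb R^{2d}$ therefore satisfies $\mathbb P[W\in\mathcal B]>e^{-\theta d}$. Talagrand's inequality [16] bounds the squared quadratic Wasserstein distance from the standard normal law by twice the relative entropy. Applied to the law of $W$ given $W\in\mathcal B$, it yields

$$\mathbb E\operatorname{dist}(W,\mathcal B)^2<2\theta d.$$

Second, put $X_i=\tau(|W_i|^2/2)$, so that $X\sim g_0$. We have

$$\mathbb E|X-\xi(W)|^2\le\frac d{\gamma^2}\,\mathbb E(E-\lambda)_+^2=\frac{2\theta d}{\gamma^2}.$$

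Moreover, $\operatorname{dist}(X,\mathcal V)\le|X-\xi(W)|+(\sqrt{2\lambda}/\gamma)\operatorname{dist}(W,\mathcal B)$. Since $\lambda\ge1$,

$$\mathbb E\operatorname{dist}(X,\mathcal V)^2<(4+8\lambda)\theta d/\gamma^2\le12\theta\lambda d/\gamma^2.$$

Now (3), (7) and Jensen's inequality give the contradiction

$$1\ge K\,\mathbb E\,e^{-\beta\operatorname{dist}(X,\mathcal V)^2/2}>Ke^{-6\theta\lambda d/\gamma^2}=1.\qquad∎$$

### 2.4 Asymptotic Optimality

**Theorem 1 (Lower Bound with the Sharp Constant)** *Let $\gamma\ge2$, $1<\kappa\le\infty$ and $0<\varepsilon\le e^{-2}$. If $\ln N\le\varepsilon d^2$, then*

$$\delta_N(\kappa)\ge\frac d{2\gamma^2}\Big[1-\frac1\kappa-C\Big(\sqrt\varepsilon\ln\frac1\varepsilon+\frac1d+\frac1{\gamma^2}\Big)\Big].$$

*Proof* Suppose that $\kappa<\infty$. Take $\theta=\sqrt\varepsilon$ and $k=\lfloor\sqrt\varepsilon d\rfloor+1$, so that $Ne^{-\theta kd}<1$. Given any list, Proposition 2 and the union bound provide a subspace $H$ with $\dim H\le\sqrt\varepsilon d+2$ and $\alpha(g_j,Q_H)<K\alpha_H$ for all $j$. Since $\ln K=3\sqrt\varepsilon\ln(1/\varepsilon)\,d/\gamma^2$, the claim follows from (8). The constants do not depend on $\kappa$, so we may let $\kappa\to\infty$. ∎

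Combining Theorem 1 with Proposition 1 gives our first result.

**Corollary 1 (Minimax Optimality)** *Suppose that $d,\gamma\to\infty$ and $(C\gamma^2)^d\le N\le e^{o(d^2)}$, with $C$ as in Proposition 1. Then*

$$\delta_N(\infty)=(1+o(1))\frac d{2\gamma^2},$$

*and the sampler of [2], with rounded rates, attains this exponent.*

For product proposals, the restriction on precision can be dropped. Take $H=\operatorname{span}(\mathbf 1)$ and suppose that $\alpha f_{Q_H}(x)\le\prod_iq_i(x_i)$ a.e., for univariate densities $q_i$. Averaging over shrinking cubes centered at $t\mathbf 1$ gives $(\alpha/\alpha_H)p(t)^d\le\prod_iq_i(t)$ for almost every $t$. Taking $d$-th roots and integrating, Hölder's inequality gives $\alpha\le\alpha_H$. By (8) and Proposition 1, the unrounded sampler of [2] thus has worst-case exponent $(1+o(1))d/(2\gamma^2)$ whenever $d,\gamma\to\infty$.

The hard targets need not be statistically distinguishable. Lemma 1, applied to $2\beta P_{H^\perp}$ and to $\beta P_{H^\perp}$, shows that

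$$\int f_{Q_H}^2/g_0\le e^{Cd/\gamma^4}\qquad\text{for every }H\ni\mathbf 1.$$

Fix $\kappa>1$ and let $d^{1/4}\ll\gamma\ll d^{1/2}$. All these targets are then within $o(1)$ of the single product law $g_0$ in total variation. Yet for every list of $e^{o(d^2)}$ proposals, the best acceptance rate tends to zero on one of them.

## 3 Proposals with a Description of Any Length

We next determine what longer descriptions achieve. Let $D=d(d+1)/2$.

**Theorem 2 (Bits versus Acceptance Rate)** *For all $d\ge1$, $\gamma\ge1$, $N\ge1$ and $2\le\kappa<\infty$,*

$$c\,\frac d{\gamma^2}N^{-1/D}\le\delta_N(\kappa)\le4\kappa\,\frac d{\gamma^2}N^{-1/D}.$$

We regard the symmetric matrices as a $D$-dimensional Euclidean space with $\langle A,B\rangle=\operatorname{tr}AB$, and write $\mathsf h$ for differential entropy. Let $\mu,\nu$ be laws on this space with finite second moments and entropies, with $\mu$ centered. Fathi's inequality [6, Theorem 1.1 and Eq. (2)] states that

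$$\max\mathbb E\langle A,B\rangle\ge\mathsf h(\mu)+\mathsf h(\nu)-D\ln2\pi,$$

where the maximum is over couplings of $A\sim\mu$ and $B\sim\nu$. Applying it to $sA$, with $s=2\pi e\exp\{-(\mathsf h(\mu)+\mathsf h(\nu))/D\}$, gives

$$\max\mathbb E\langle A,B\rangle\ge\frac D{2\pi e}\exp\frac{\mathsf h(\mu)+\mathsf h(\nu)}D.\tag{9}$$

The lower bound is analogous to Sudakov minoration for Gaussian chaos [15], but it must also account for the normalizer $Z(Q)$. We cancel the normalizer by conditioning on a sufficient statistic.

*Proof of the upper bound* If $N^{1/D}<2$, use the proposal $e_\gamma$ and (2). Otherwise put $\rho=1/(N^{1/D}-1)\le2N^{-1/D}$. The set $\mathcal Q_\kappa$ lies in an operator-norm ball of radius $1/2$. By comparing volumes, it has a $\rho$-net with at most $(1+1/\rho)^D=N$ points.

Given $Q$, choose a net point $Q_0$ within distance $\rho$. Put $Q'=Q_0/(1+\kappa\rho)$ and $s=(1+\kappa\rho)^2$. Then $Q'\preceq Q\preceq sQ'$, so $Z(Q')\le Z(Q/s)\le Z(Q)^{1/s}$. By (2),

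$$\alpha(f_{Q'},Q)\ge\frac{Z(Q)}{Z(Q')}\ge Z(Q)^{1-1/s}\ge e^{-2\kappa\rho d/\gamma^2}.\qquad∎$$

*Proof of the lower bound* It suffices to take $\kappa=2$. Suppose that a list achieves acceptance rate at least $e^{-\delta}$ throughout $\mathcal Q_2$. Partition $\mathcal Q_2$ into measurable cells $\mathcal C_j$ on which $\alpha(g_j,\cdot)\ge e^{-\delta}$.

Draw $Q$ uniformly from $\mathcal Q_2$, and let $J$ be the index of its cell. Put $m=d+1$, so that $dm=2D$. Given $Q$, draw $X^{(1)},\dots,X^{(2m)}$ independently from $f_Q$, and set

$$S=\sum_{i\le m}X^{(i)}X^{(i)\top},\qquad S'=\sum_{i>m}X^{(i)}X^{(i)\top},\qquad T=S+S'.$$

First, we show that $Q$ nearly maximizes the likelihood within its cell. Define

$$\Lambda(Q,S)=-\tfrac12\langle Q,S\rangle-m\ln Z(Q),\qquad\Lambda_j^*(S)=\sup_{Q'\in\mathcal C_j}\Lambda(Q',S).$$

By (3),

$$\mathbb E\big[e^{\Lambda_J^*(S)-\Lambda(Q,S)}\mid Q\big]=\int\sup_{Q'\in\mathcal C_J}\prod_{i\le m}f_{Q'}(x^{(i)})\,\mathrm dx^{(1)}\cdots\mathrm dx^{(m)}\le e^{m\delta}.$$

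Hence $\mathbb E[\Lambda_J^*(S)-\Lambda(Q,S)]\le m\delta$.

Second, we bound this gap from below. The joint density of $Q$ and the $2m$ observations is a function of $(Q,T)$ times a function of the observations. Thus $Q$ and $S$ are independent given $(T,J)$. Let $\mu,\nu$ be their conditional laws, which have bounded supports.

For any coupling $(\tilde Q,\tilde S)$ of $\mu$ and $\nu$, we have $\Lambda_J^*(\tilde S)\ge\Lambda(\tilde Q,\tilde S)$. The terms in $\ln Z$ cancel in expectation, so

$$\mathbb E[\Lambda_J^*(S)-\Lambda(Q,S)\mid T,J]\ge\tfrac12\mathbb E\langle\mathbb E\tilde Q-\tilde Q,\tilde S\rangle.$$

We apply (9), average over $(T,J)$, and use Jensen's inequality to obtain

$$m\delta\ge\frac D{4\pi e}\exp\frac{\mathsf h(Q,S\mid T,J)}D.\tag{10}$$

Conditioning on $J$ lowers entropy by at most $\ln N$, and the map $(S,S')\mapsto(S,T)$ preserves volume. Therefore

$$\begin{aligned}\mathsf h(Q,S\mid T,J)&=\mathsf h(Q,S,T\mid J)-\mathsf h(T\mid J)\\&\ge\mathsf h(Q)+2\mathsf h(S\mid Q)-\mathsf h(T)-\ln N.\end{aligned}\tag{11}$$

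Third, we estimate these entropies. Put

$$V=\operatorname{vol}\{0\preceq A\preceq\mathrm I\},\qquad\Gamma=\int_{A\succeq0}e^{-\operatorname{tr}A}\,\mathrm dA.$$

Then $\mathsf h(Q)=\ln V-D\ln2$.

By the Wishart change of variables, the map $B\mapsto BB^\top$ sends Lebesgue measure on $d\times m$ matrices to a multiple of $(\det A)^{(m-d-1)/2}\mathrm dA=\mathrm dA$ on the positive semidefinite cone. Integrating $e^{-\operatorname{tr}A}$ shows that the multiple is $\pi^D/\Gamma$. By (2), $f_Q\le(e\gamma)^d$. The conditional density of $S$ is thus at most $(e\gamma)^{2D}\pi^D/\Gamma$, and

$$\mathsf h(S\mid Q)\ge\ln\Gamma-D\ln(\pi e^2\gamma^2).$$

This density bound and the finiteness of second moments also show that all entropies in (11) are finite.

Tilting by $e^{-x^\top Qx/2}$ decreases the mean of $x^\top Qx$. For $X\sim f_Q$ with $Q\in\mathcal Q_2$, it follows that $\mathbb E|X|^2\le2\,\mathbb EX^\top QX\le4d/\gamma^2$. Hence $\mathbb E\operatorname{tr}T\le16D/\gamma^2$. Comparison with the density proportional to $\exp(-\gamma^2\operatorname{tr}A/16)$ on the cone gives

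$$\mathsf h(T)\le\ln\Gamma+D\ln(16e/\gamma^2).$$

Substituting these estimates into (10) and (11), we find

$$m\delta\ge c\,\frac D{\gamma^2}(V\Gamma)^{1/D}N^{-1/D}.\tag{12}$$

Finally, restricting the integral $\Gamma$ to $0\preceq A\preceq m\mathrm I$ gives $\Gamma\ge V(m/e^2)^D$. A standard normal symmetric matrix has expected operator norm at most $2\sqrt d$, and its density is at most $1/2$. By Markov's inequality, the operator-norm ball of radius $4\sqrt d$ has volume at least one. Hence $V\ge(8\sqrt d)^{-D}$ and $(V\Gamma)^{1/D}\ge cm/d$. Since $D/d\ge d/2$, (12) proves the claim. ∎

**Corollary 2 (Cost of a Bounded Number of Trials)** *Let $1\le\gamma\le\sqrt d$ and $2\le\kappa<\infty$. The least number of bits that permits acceptance rate at least $1/2$ throughout $\mathcal Q_\kappa$ is*

$$\frac{d(d+1)}2\Big(\log_2\frac d{\gamma^2}+O(\ln\kappa)\Big).$$

## 4 Simulation from Shallower Tails

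The proposals in the upper bound of Theorem 2 are themselves multivariate truncated normals. We now give a proposal that needs only univariate generators.

### 4.1 The Rejection Algorithm

Let $d\ge2$ and $\ell=\lceil\log_2d\rceil$, and choose a radius $R$ with

$$4\sqrt d\le R\le\gamma^2/(4\ell).\tag{13}$$

The proposal is built from a matrix $\hat Q\in\mathcal Q_\infty$ with $\|Q-\hat Q\|\le\rho$. The choice $\hat Q=Q$, $\rho=0$ is allowed. In the variable $y=\gamma x$, the unnormalized target is

$$u(y)=\exp\{-\mathbf 1^\top y-y^\top Qy/(2\gamma^2)\},\qquad y\ge0,$$

and its integral is $Z(Q)$.

Let $A=\hat Q/\gamma^2$, let $L$ be its strictly lower triangular part, and put $h=Ly+L^\top\mathbf 1$. The component $h_i$ depends only on $y_1,\dots,y_{i-1}$. We can therefore define the sequential density

$$g_{\rm s}(y)=\prod_i\frac{e^{-(1+h_i)y_i-A_{ii}y_i^2/2}}{z(h_i,A_{ii})},\qquad z(\eta,s)=\int_0^\infty e^{-(1+\eta)t-st^2/2}\mathrm dt.$$

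Each factor is a univariate truncated normal, and $z$ is a rescaled Mills ratio. The term $L^\top\mathbf 1$ anticipates the coordinates not yet drawn, in the spirit of efficient importance sampling [12].

To cover large $y$, we add a defensive component [8]:

$$u_0(y)=e^{-R/4}\prod_i\Big(e^{-y_i}+\frac{y_i^2}{4R}e^{-3y_i/4}\Big).$$

Its integral is $M_0=e^{-R/4}(1+32/(27R))^d$. Under $u_0/M_0$, the coordinates are independent mixtures of an exponential and a gamma law. Finally, put

$$c_0=\frac{\operatorname{tr}A+\mathbf 1^\top A\mathbf 1}2,\qquad M_1=\exp\Big(\frac{38\ell^2R^2}{\gamma^4}+\frac{\rho R^2}{2\gamma^2}-c_0\Big).$$

**Algorithm 1:** $Y\sim\mathsf N(0,\Sigma)$ given $Y\ge a$, under (1) and (13)

1. With probability $M_1/(M_0+M_1)$, draw $y\sim g_{\rm s}$. Otherwise draw $y\sim u_0/M_0$.
2. With probability $u(y)/(M_1g_{\rm s}(y)+u_0(y))$, return $a+y/\gamma$. Otherwise go to step 1.

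A trial uses $O(d^2)$ arithmetic operations, and $O(d)$ univariate draws and evaluations of elementary functions or the Mills ratio.

### 4.2 Efficiency

**Theorem 3 (Acceptance Rate of the Sequential Sampler)** *Under (13), Algorithm 1 is exact for every $Q\in\mathcal Q_\infty$ with $\|Q-\hat Q\|\le\rho$. Its expected number of trials is at most*

$$\exp\Big(\frac{38\ell^2R^2}{\gamma^4}+\frac{\rho R^2}{\gamma^2}\Big)+e^{-R/7}.$$

*Proof* First, we show that $u\le M_1g_{\rm s}$ when $|y|\le R$. Put $r(\eta,s)=\ln z(\eta,s)+\eta+s$. Direct expansion gives

$$\ln\frac{u(y)}{g_{\rm s}(y)}=\frac{y^\top(\hat Q-Q)y}{2\gamma^2}+\sum_ir(h_i,A_{ii})-c_0.\tag{14}$$

Suppose that $|\eta|\le1/2$ and $s\ge0$. The function $t\mapsto r(t\eta,ts)$ and its first derivative vanish at zero. For $0\le t\le1$, its second derivative is the variance of $\eta\zeta+s\zeta^2/2$, where $\zeta$ has hazard rate at least $1/2$. Since $\mathbb E\zeta^2\le8$ and $\mathbb E\zeta^4\le384$, Taylor's theorem gives $r(\eta,s)\le8\eta^2+96s^2$.

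Recursively halving the index set writes $L$ as a sum of $\ell$ matrices. Each consists of submatrices of $A$ on disjoint rows and columns, so $\|L\|\le\ell/\gamma^2$. For $|y|\le R$, we get $|h|\le2\ell R/\gamma^2\le1/2$. Consequently,

$$\sum_ir(h_i,A_{ii})\le\frac{32\ell^2R^2+96d}{\gamma^4}\le\frac{38\ell^2R^2}{\gamma^4},$$

and the claim follows from (14).

Second, we show that $u\le u_0$ when $|y|>R$. Put $\psi(t)=\frac14\min(t^2/R,t)$. Either some $y_i\ge R$, or $\sum_i\psi(y_i)=|y|^2/(4R)$. In both cases $\sum_i\psi(y_i)\ge R/4$. Also,

$$e^{\psi(t)}\le1+\psi(t)e^{\psi(t)}\le1+\frac{t^2}{4R}e^{t/4}.$$

Thus $u_0(y)\ge e^{-\mathbf 1^\top y}\ge u(y)$, which proves exactness.

The expected number of trials is $(M_1+M_0)/Z(Q)$. By (2), $Z(Q)\ge\exp(-c_0-\rho d/\gamma^2)$. Since $d\le R^2/16$, this gives the first term of the bound. By (2) and (13),

$$\frac{M_0}{Z(Q)}\le\exp\Big(-\frac R4+\frac{2R}{27}+\frac R{64}\Big)\le e^{-R/7}.\qquad∎$$

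**Corollary 3 (Depth and Description Length)** *Let $d\to\infty$ and $\gamma/(d^{1/4}\sqrt{\ln d})\to\infty$, and take $R=4\sqrt d$. With $\hat Q=Q$ and $\rho=0$, the acceptance rate of Algorithm 1 tends to one uniformly on $\mathcal Q_\infty$.*

*If also $\gamma\le\sqrt d$, then for large $d$ the algorithm attains acceptance rate at least $1/2$ on $\mathcal Q_\infty$ with proposals specified by $D(\log_2(d/\gamma^2)+O(1))$ bits. This is optimal up to the $O(1)$ term.*

*Proof* The first statement follows directly from Theorem 3. For the second, take $\rho=\gamma^2/(32d)$ and choose $\hat Q$ from a $\rho$-net of $\mathcal Q_\infty$ with at most $(1+1/\rho)^D$ points. The expected number of trials is at most $e^{1/2}+o(1)<2$. Optimality follows from Corollary 2, because $\mathcal Q_2\subset\mathcal Q_\infty$. ∎

For comparison, consider minimax tilting [1] with $\gamma\ge2$ and $d$ even. Let $Q\in\mathcal Q_2$ be block diagonal, with blocks $\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$. For any variable order and any tilting vector, the blocks are independent under both the proposal and the target.

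For the coordinate drawn first in a block, the ratio of the target marginal to the proposal marginal is

$$w(t)\propto e^{\eta t}\,\overline\Phi\big((4\gamma+t)/\sqrt{12}\big),\qquad t\ge0,$$

for some $\eta$, where $\overline\Phi$ is the standard normal tail function. A standard normal truncated to $[s,\infty)$ has variance $1+(\ln\overline\Phi)''(s)\le s^{-2}$ for $s>0$. Hence $(\ln w)''\le-1/16$. If $t_0$ maximizes $w$, then under the target marginal

$$w(t_0)=\mathbb E\frac{w(t_0)}{w(X_1)}\ge\mathbb E\,e^{(X_1-t_0)^2/32}\ge e^{\operatorname{Var}(X_1)/32}.$$

By (2), applied to one block, this marginal has density at most $C\gamma$. Its variance is therefore at least $c/\gamma^2$. Multiplying over the blocks, minimax tilting accepts with probability at most $e^{-cd/\gamma^2}$.

Thus, for $d^{1/4}\sqrt{\ln d}\ll\gamma\ll\sqrt d$, the worst-case acceptance rates of the samplers in [1] and [2] tend to zero, while that of Algorithm 1 tends to one.

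## 5 Conclusion

For normal tails satisfying Savage's condition, the $d$ exponential rates of Botev and L'Ecuyer achieve the best worst-case acceptance exponent available with $o(d^2)$ bits, as dimension and depth grow. Any constant-factor improvement requires order $d^2$ bits. When the eigenvalues of $\Sigma$ are bounded, each further bit per matrix entry halves the optimal exponent, up to an overall constant.

A sequential proposal attains constant acceptance with the optimal description length, up to $O(1)$ bits per entry, whenever $d^{1/4}\sqrt{\ln d}\ll\gamma\le\sqrt d$. We have not determined the best constants in Theorem 2, nor whether an equally simple proposal works at smaller depths.

## References

1. Z.I. Botev, The normal law under linear restrictions: simulation and estimation via minimax tilting. J. R. Stat. Soc. Ser. B **79**(1), 125–148 (2017)
2. Z. Botev, P. L'Ecuyer, Simulation from the tail of the univariate and multivariate normal distribution, in *Systems Modeling: Methodologies and Tools*, ed. by A. Puliafito, K.S. Trivedi (Springer, 2019), Chap. 8
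3. J. Cao, M. Katzfuss, Linear-cost Vecchia approximation of multivariate normal probabilities. arXiv:2311.09426 (2023)
4. J.C.C. Chan, Exact rejection sampling for non-Gaussian state space models. arXiv:2608.21619 (2026)
5. S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy, Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142 (2026)
6. M. Fathi, A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. Electron. Commun. Probab. **23** (2018). arXiv:1806.06389
7. G. Flamich, S. Hill, F. Alajaji, T. Linder, Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279 (2026)
8. T. Hesterberg, Weighted average importance sampling and defensive mixture distributions. Technometrics **37**(2), 185–194 (1995)
9. B. Klartag, O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, in *Proceedings of the 43rd ACM Symposium on Theory of Computing* (2011), pp. 31–40
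10. J. Mourtada, Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279 (2023)
11. G. Pisier, Probabilistic methods in the geometry of Banach spaces, in *Probability and Analysis*, Lecture Notes in Mathematics, vol. 1206 (Springer, 1986), pp. 167–241
12. J.-F. Richard, W. Zhang, Efficient high-dimensional importance sampling. J. Econometrics **141**(2), 1385–1411 (2007)
13. I.R. Savage, Mills' ratio for multivariate normal distributions. J. Res. Nat. Bur. Standards Sect. B **66**, 93–96 (1962)
14. Yu.M. Shtarkov, Universal sequential coding of single messages. Probl. Inf. Transm. **23**(3), 175–186 (1987)
15. M. Talagrand, Sudakov-type minoration for Gaussian chaos processes. Israel J. Math. **79**, 207–224 (1992)
16. M. Talagrand, Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. **6**, 587–600 (1996)
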